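\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\sloppy
\title{The Replica Formula for Sparse PCA\\ from Fractional Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a symmetric matrix of fixed rank observed in Gaussian noise, whose factor has independent columns drawn from a known prior with finite second moment. Lesieur, Krzakala and Zdeborov\'a predicted that optimal estimation is described by the fixed point of state evolution with the largest Bethe log-likelihood, and Lelarge and Miolane proved this. We give a short new proof. One Gaussian comparison inequality bounds the moment of order $1+\theta$ of the likelihood ratio from both sides, and then $\theta$ tends to zero. No concentration of the overlap or of the free energy is needed. We obtain the mutual information at every noise level, the matrix mean-squared error at all but countably many, and the error on the factor under vanishing side information. We also prove the large-rank predictions for the state evolution of the Gauss-Bernoulli prior.
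\end{abstract}

\section{Introduction}

Let $X\in\R^{r\times N}$ have independent columns $x_1,\dots,x_N$ with a known law $P_0$, and let us observe
\begin{equation}
Y=\frac{1}{\sqrt N}X^\top X+W. \label{model}
\end{equation}
The noise $W$ is symmetric, with independent ${\cal N}(0,\Delta)$ entries on and above the diagonal. The rank $r$, the prior $P_0$ and the variance $\Delta>0$ stay fixed as $N\to\infty$. In sparse PCA the prior has an atom at zero, but we assume only that $\Sigma=\E[x_1x_1^\top]$ is finite.

How well can the signal be estimated from $Y$? The central claim of Lesieur, Krzakala and Zdeborov\'a \cite{LKZ} is that the answer can be read from a recursion on $r\times r$ matrices, the state evolution. The minimal mean-squared error (MMSE) corresponds to the fixed point with the largest Bethe log-likelihood. This statement, now called the replica formula, rests in \cite{LKZ} on a conjecture from statistical physics. It is Theorem~\ref{main} below, and our purpose is to prove it simply, for every rank and every prior with finite second moment. Theorem~\ref{large} then establishes the large-rank picture that \cite{LKZ} draws from it. We do not address whether approximate message passing (AMP) follows its state evolution, or the conjectured hardness for other algorithms.

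\subsection{Motivation and background}

Deshpande and Montanari \cite{DM} had obtained the MMSE for rank one and sufficiently dense Bernoulli priors. Krzakala, Xu and Zdeborov\'a \cite{KXZ} proved the lower bound on the rank-one log-likelihood by Guerra's interpolation \cite{Guerra}. The upper bound is the difficult half. Barbier et al.\ \cite{BDM} proved it in rank one by spatial coupling, under a condition on the stationary points. Lelarge and Miolane \cite{LM} proved it for any fixed rank and finite second moment, by the cavity method. Later proofs use adaptive interpolation \cite{BM,BR}, Hamilton--Jacobi equations \cite{Mourrat,DoM}, or convexity and tangent inequalities \cite[App.~B]{CCM}. Like \cite{LM}, they add observations to the model and show that the overlap then concentrates. For $r>1$ the overlap is a nonsymmetric matrix, which makes that step harder.

The simplest proof we know, and the closest to ours, is by El Alaoui and Krzakala \cite{EK}, for rank one and bounded priors. They discretize the overlap with the true signal and apply Guerra's bound at each value. We take both of these ideas from them. They then need two concentration arguments, one for the noise and one for the signal, to exchange a maximum with an expectation. They also need a further interpolation, between priors, to deal with negative overlaps.

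Our contribution is to run the argument on the moment $\E L^{1+\theta}$ of the likelihood ratio $L$. The inequality $(a+b)^\theta\le a^\theta+b^\theta$ then replaces both concentration arguments. H\"older's inequality replaces the interpolation between priors and handles nonsymmetric overlaps, so general rank takes no more work than rank one. Both bounds come from the same lemma, applied to the convex power $1+\theta$ and to the concave power $\theta$.

The tools are classical. The lemma is Kahane's convexity inequality \cite{Kahane}, whose proof we include. Talagrand \cite{Talagrand} used interpolation for real moments of the partition function in the Sherrington--Kirkpatrick model. Subadditivity of fractional powers is a standard device for disordered systems, see e.g.\ \cite{DGLT}. The new argument is in Section~\ref{sec:moments}. Sections~\ref{sec:trunc} and~\ref{sec:mmse} carry out the truncation and differentiation that other proofs, such as \cite{LM}, also require.

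\section{From fractional moments to state evolution}

\subsection{State evolution and the replica formula}

Put $\lambda=1/\Delta$, and write $|\cdot|$ for the Euclidean or Frobenius norm. For an $r\times r$ matrix $A\succeq0$, the effective channel is
\[
y_A=A^{1/2}x+z,\qquad x\sim P_0,\quad z\sim{\cal N}(0,\Id).
\]
The density of $y_A$ with respect to the law of $z$ is
\begin{equation}
\ell_A(z)=\int e^{z^\top A^{1/2}x-\frac12x^\top Ax}\,P_0(dx). \label{ell}
\end{equation}
Let $i(A)=I(x;y_A)$ and $T(A)=\E[\hat x\hat x^\top]$, where $\hat x=\E[x|y_A]$. Note that $0\preceq T(A)\preceq\Sigma$. The Bayes-optimal state evolution and Bethe log-likelihood of \cite{LKZ} are
\begin{gather}
Q^{t+1}=T(\lambda Q^t), \label{SE}\\
\phi(Q)=\E[\ell_{\lambda Q}(z)\log\ell_{\lambda Q}(z)]-\frac\lambda4|Q|^2. \label{phi}
\end{gather}
The definition of mutual information gives $i(A)=\frac12\Tr(A\Sigma)-\E[\ell_A\log\ell_A]$, so that
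\begin{equation}
\frac\lambda4|\Sigma|^2-\phi(Q)=i(\lambda Q)+\frac\lambda4|\Sigma-Q|^2. \label{phi-i}
\end{equation}

If $P_0$ is even, then $\E[X|Y]=0$, so the definition of the error has to account for symmetries. In \cite{LKZ} this is done by allowing a rotation. We use two other standard conventions. One is to estimate the entries of $X^\top X$, as in \cite{LM}. The other is to break the symmetry with weak side information $\bs=(s_\mu)_{\mu\le N}$, where $s_\mu=\sqrt h\,x_\mu+z'_\mu$ with independent standard Gaussian $z'_\mu$. Accordingly, let
\begin{align*}
{\rm MMSE}_N&=\E\big(x_1^\top x_2-\E[x_1^\top x_2|Y]\big)^2,\\
{\rm MSE}_N(h)&=\frac1N\E\big|X-\E[X|Y,\bs]\big|^2.
\end{align*}

\begin{theorem}\label{main}
Fix $r\ge1$, $\Delta>0$ and a prior $P_0$ with finite second moment. The set $\cal Q$ of maximizers of $\phi$ over $Q\succeq0$ is nonempty and compact, and consists of fixed points of \eqref{SE}.

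(a) The mutual information satisfies
\[
\lim_{N\to\infty}\frac1NI(X;Y)=\frac\lambda4|\Sigma|^2-\max_{Q\succeq0}\phi(Q).
\]

(b) For all but countably many $\Delta$, all $Q\in\cal Q$ have the same norm. Whenever they do, ${\rm MMSE}_N\to|\Sigma|^2-|Q|^2$.

(c) For every $\Delta$,
\[
\lim_{h\downarrow0}\limsup_{N\to\infty}{\rm MSE}_N(h)=\min_{Q\in\cal Q}\Tr(\Sigma-Q),
\]
and the same holds with $\liminf$ in place of $\limsup$.
\end{theorem}

\subsection{Gaussian comparison}

For a finite nonzero measure $m$ on configurations $X$, and a bounded map $U$ from configurations to a Euclidean space, set
\[
L_U[m]=\int e^{w\cdot U(X)-\frac12|U(X)|^2}\,m(dX),
\]
where $w$ is a standard Gaussian vector in that space.

\begin{lemma}[Kahane]\label{kahane}
Suppose that $v\ge0$ and $U(X)\cdot U(X')\le V(X)\cdot V(X')+v$ for all $X,X'$. Then
\[
\E L_U[m]^p\le e^{p(p-1)v/2}\,\E L_V[m]^p\qquad\text{for }p\ge1,
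\]
and the reverse inequality holds for $0<p\le1$.
\end{lemma}

\begin{IEEEproof}
Appending the constant coordinate $\sqrt v$ to $V$ multiplies $L_V[m]$ by an independent lognormal variable with $p$th moment $e^{p(p-1)v/2}$. So we may assume $v=0$. Let $L_t=\int e_t\,dm$ be the integral associated with the map $(\sqrt{1-t}\,U,\sqrt t\,V)$. For $0<t<1$, Gaussian integration by parts gives
\begin{multline*}
\frac{d}{dt}\E L_t^p=\frac{p(p-1)}2\iint D(X,X')\\
\times\E\big[L_t^{p-2}e_t(X)e_t(X')\big]\,m(dX)\,m(dX'),
\end{multline*}
where $D(X,X')=V(X)\cdot V(X')-U(X)\cdot U(X')\ge0$. The computation is justified because $e_t$ and $L_t^{\pm1}$ are bounded by $Ce^{C|w|}$. The derivative has the sign of $p-1$.
\end{IEEEproof}

\subsection{Moments of the likelihood ratio}\label{sec:moments}

In this subsection $|x_\mu|\le K$, and $C$ denotes constants that depend only on $r,K,\lambda$. To cover part (c) at the same time, we allow side information: the pairs $(x_\mu,s_\mu)$ are i.i.d., with any joint law. Let $\pi_\mu$ be the law of $x_\mu$ given $s_\mu$, and let $\pi=\bigotimes_\mu\pi_\mu$. Here $\pi_1$ replaces $P_0$ in \eqref{ell}, and $\E$ also averages over the $s_\mu$. For parts (a) and (b), simply read $\pi_\mu=P_0$.

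After rescaling by $\sqrt\lambda$, the data are $S(X)+w$, where
\[
S(X)=\big(\sqrt{\lambda/N}\,x_\mu^\top x_\nu\big)_{\mu\le\nu}.
\]
Their density with respect to pure noise is $L=L_S[\pi]$. In terms of the overlap $R=\frac1N\sum_\mu x_\mu(x'_\mu)^\top$,
\begin{equation}
S(X)\cdot S(X')=\frac{\lambda N}2|R|^2+\frac\lambda{2N}\sum_\mu|x_\mu|^2|x'_\mu|^2. \label{cov}
\end{equation}
For $Q\succeq0$ let $U_Q(X)=((\lambda Q)^{1/2}x_\mu)_{\mu\le N}$, so that $U_Q(X)\cdot U_Q(X')=\lambda N\Tr(QR)$. Since $|R-Q|^2\ge0$,
\begin{equation}
U_Q(X)\cdot U_Q(X')\le S(X)\cdot S(X')+\frac{\lambda N}2|Q|^2. \label{tangent}
\end{equation}
Thus Lemma~\ref{kahane} compares the model with $N$ independent effective channels. Define
\[
\phi_\theta(Q)=\frac1\theta\log\E\,\ell_{\lambda Q}^{1+\theta}-(1+\theta)\frac\lambda4|Q|^2,
\]
and let $\Phi_\theta$ be its supremum over $Q\succeq0$ with $|Q|\le K^2$.

\begin{proposition}\label{moments}
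For $0<\theta\le1$, $N\ge2$ and every $Q\succeq0$,
\begin{equation}
\phi_\theta(Q)\le\frac1{\theta N}\log\E L^{1+\theta}\le\Phi_\theta+\frac{C\log N}{\theta N}. \label{sandwich}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Lemma~\ref{kahane} with $p=1+\theta$ and \eqref{tangent} give
\[
\big(\E\,\ell_{\lambda Q}^{1+\theta}\big)^N=\E L_{U_Q}[\pi]^{1+\theta}\le e^{\theta(1+\theta)\lambda N|Q|^2/4}\,\E L^{1+\theta}.
\]
This is the lower bound. The upper bound takes three steps.

\emph{1. Linearize the overlap.} Write one factor of $L$ as an integral over $X_0$. Its integrand is the density that shifts $w$ by $S(X_0)$. Hence, with $X_0\sim\pi$ independent of $w$,
\[
\E L^{1+\theta}=\E\,L_S\big[e^{S(X)\cdot S(X_0)}\pi(dX)\big]^\theta.
\]
The overlap $R$ of $X$ and $X_0$ lies in the ball of radius $K^2$ in $\R^{r\times r}$. Take an $N^{-1/2}$-net $\cal M$ in this ball, with at most $(1+2K^2\sqrt N)^{r^2}$ points. For the point $M$ closest to $R$ we have $|R|^2\le2\Tr(M^\top R)-|M|^2+1/N$. By \eqref{cov},
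\[
e^{S(X)\cdot S(X_0)}\pi(dX)\le C\sum_{M\in\cal M}e^{-\lambda N|M|^2/2}\,m_M(dX),
\]
where $m_M(dX)=\exp(\lambda\sum_\mu x_\mu^\top Mx_{0\mu})\,\pi(dX)$. Since $t\mapsto t^\theta$ is subadditive,
\begin{equation}
\E L^{1+\theta}\le C\sum_{M\in\cal M}e^{-\theta\lambda N|M|^2/2}\,\E L_S[m_M]^\theta. \label{sum}
\end{equation}

\emph{2. Decouple the columns.} Fix $M$ and take a polar decomposition $M=QO$, with $Q\succeq0$ and $O$ orthogonal. Then $|Q|=|M|$. Apply Lemma~\ref{kahane} and \eqref{tangent} again, now with $p=\theta$, conditionally on $X_0$ and $\bs$:
\begin{equation}
\E L_S[m_M]^\theta\le e^{\theta(1-\theta)\lambda N|Q|^2/4}\,\E L_{U_Q}[m_M]^\theta. \label{second}
\end{equation}
With $A=\lambda Q$ and $w=(z_\mu)_{\mu\le N}$, the last integral factorizes:
\[
L_{U_Q}[m_M]=\prod_\mu\ell_A(z_\mu+A^{1/2}Ox_{0\mu}),
\]
where the $\mu$th factor uses $\pi_\mu$. The factors are i.i.d. So the expectation on the right of \eqref{second} is $\kappa^N$, where $\kappa=\E\,\ell_A(z+A^{1/2}Ox_0)^\theta$ with $x_0\sim\pi_1$.

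\emph{3. Undo the shift.} Let $Q'=O^\top QO$. Given $s_1$, the density of $z+A^{1/2}Ox_0$ with respect to the law of $z$ is $\ell_{\lambda Q'}(O^\top z)$, by \eqref{ell}. Since $O^\top z$ is standard Gaussian, H\"older's inequality gives
\begin{align*}
\kappa&=\E\big[\ell_{\lambda Q}(z)^\theta\,\ell_{\lambda Q'}(O^\top z)\big]\\
&\le\big(\E\,\ell_{\lambda Q}^{1+\theta}\big)^{\frac\theta{1+\theta}}\big(\E\,\ell_{\lambda Q'}^{1+\theta}\big)^{\frac1{1+\theta}}\\
&\le\exp\big(\theta\Phi_\theta+\theta(1+\theta)\lambda|M|^2/4\big).
\end{align*}
The last line uses $|Q|=|Q'|=|M|\le K^2$. Insert this into \eqref{second} and \eqref{sum}. The coefficients of $\theta\lambda N|M|^2$ cancel, because $-\frac12+\frac{1-\theta}4+\frac{1+\theta}4=0$. Each term of the sum in \eqref{sum} is therefore at most $e^{\theta N\Phi_\theta}$, and there are at most $N^C$ terms.
\end{IEEEproof}

We now let $\theta$ tend to zero. Put $F_N=\frac1N\E[L\log L]$, and recall that $\E L=\E\,\ell_A=1$. At fixed $N$ and $Q$, the lower bound in \eqref{sandwich} becomes $\phi(Q)\le F_N$ as $\theta\downarrow0$.

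In the other direction, Jensen's inequality under the probability measure with density $L$ gives $F_N\le\frac1{\theta N}\log\E L^{1+\theta}$. For $|Q|\le K^2$ we have $|\log\ell_{\lambda Q}(z)|\le C(1+|z|)$, so Taylor's formula yields
\[
\E\,\ell_{\lambda Q}^{1+\theta}\le1+\theta\,\E[\ell_{\lambda Q}\log\ell_{\lambda Q}]+C\theta^2.
\]
Hence $\Phi_\theta\le\sup\phi+C\theta$. Choosing $\theta=\sqrt{(\log N)/N}$, we get
\begin{equation}
0\le F_N-\sup_{Q\succeq0}\phi(Q)\le C\sqrt{\frac{\log N}N}. \label{rate}
\end{equation}
Finally, $I(X;Y|\bs)=\frac12\E|S(X)|^2-NF_N$, and $\frac1{2N}\E|S(X)|^2=\frac\lambda4|\Sigma|^2+O(1/N)$. As in \eqref{phi-i}, this gives
\begin{equation}
\frac{I(X;Y|\bs)}N\to\inf_{Q\succeq0}\Big\{I(x;y_{\lambda Q}|s)+\frac\lambda4|\Sigma-Q|^2\Big\}, \label{limit}
\end{equation}
where $(x,s)$ is a copy of $(x_1,s_1)$. This proves the formula in part (a) for bounded priors.

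\subsection{Unbounded priors}\label{sec:trunc}

We show that \eqref{limit} holds whenever $\E|x|^2<\infty$. For a square-integrable random vector $U$, let $J(U)=I(U;U+w|\bs)$, with $w$ standard Gaussian and independent of $(U,\bs)$. The Gaussian capacity bound gives $J(U)\le\frac12\E|U|^2$.

\begin{lemma}\label{stable}
For square-integrable $U,V$ of the same dimension and $0<\varepsilon\le1$,
\[
J(U)\le J(V)+\varepsilon\,\E|V|^2+\varepsilon^{-1}\E|U-V|^2.
\]
\end{lemma}

\begin{IEEEproof}
Let $c=1-\varepsilon$, $d=\sqrt{1-c^2}$ and $V'=(U-cV)/d$. Observe $V+w_1$ and $V'+w_2$ with independent noises. Their combination with weights $c$ and $d$ is $U$ plus standard Gaussian noise. Data processing and conditional independence give $J(U)\le J(V)+J(V')$. Since $d^2\ge\varepsilon$, we have $J(V')\le\E|U-V+\varepsilon V|^2/(2\varepsilon)$, and the claim follows.
\end{IEEEproof}

First we remove the diagonal of $Y$. It contributes at most $N\,I(\xi;\xi+w)$ to the information, where $\xi=\sqrt{\lambda/N}\,|x|^2$ and $w\sim{\cal N}(0,1)$. Conditioning on $\lfloor\xi\rfloor$ gives
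\[
I(\xi;\xi+w)\le H(\lfloor\xi\rfloor)+\tfrac12\E(\xi-\lfloor\xi\rfloor)^2.
\]
With $\eta=\E\xi$, the second term is at most $\eta/2$. The first is at most the entropy $(1+\eta)\log(1+\eta)-\eta\log\eta$ of a geometric variable. Since $\eta\to0$, the diagonal contributes $o(N)$. This remains true if the diagonal has any other fixed positive noise variance.

Now keep only the entries $\mu<\nu$ of $S$. Replace each column $x$ by $x^K=x\mathbf 1_{|x|\le K}$, leaving $\bs$ unchanged. Both $\E|S(X)|^2$ and $\E|S(X^K)|^2$ are at most $\lambda N(\E|x|^2)^2$, while
\[
\E|S(X)-S(X^K)|^2\le\lambda N\,\E|x|^2\,\E\big[|x|^2\mathbf 1_{|x|>K}\big].
\]
Apply Lemma~\ref{stable} in both directions. Truncation changes the left side of \eqref{limit} by an amount that vanishes as $K\to\infty$, uniformly in $N$.

On the right side, comparison with $Q=0$ restricts the infimum to $|Q|\le2\E|x|^2$, with or without truncation. On this set the truncated expression in braces converges uniformly to the original one. This follows from $\E[x^K(x^K)^\top]\to\Sigma$ and from Lemma~\ref{stable} applied to $(\lambda Q)^{1/2}x$ and $(\lambda Q)^{1/2}x^K$. Hence \eqref{limit} holds in general.

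\section{Analysis of the fixed points}

\subsection{The minimal mean-squared error}\label{sec:mmse}

We finish the proof of Theorem~\ref{main} by differentiating \eqref{limit}. From now on $\ell_A$ and $\phi$ are again defined with $P_0$. We use three standard facts.
\begin{itemize}
\item The I-MMSE relation \cite{GSV}: for square-integrable $U$, the function $t\mapsto I(U;\sqrt t\,U+w)$ is concave, with derivative $\frac12\E|U-\E[U|\sqrt t\,U+w]|^2$. By averaging, this also holds conditionally on other observations independent of $w$.
\item If concave functions converge pointwise on an open interval, then the limit points of their derivatives at $t$ lie between the one-sided derivatives of the limit at $t$.
\item The envelope theorem \cite{Danskin}: suppose $G(t,Q)$ and $\partial_tG$ are continuous and $Q$ ranges over a compact set. The right and left derivatives of $\min_QG$ are then the minimum and the maximum of $\partial_tG$ over the minimizers.
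\end{itemize}

We first record the gradient of $i$ (see also \cite{PV}), including at singular matrices. We have $T(A)=\E[n_An_A^\top/\ell_A]$, where $n_A(z)$ is the integral \eqref{ell} with a factor $x$ inserted. The integrand is continuous in $A$. Its norm is bounded by \eqref{ell} with a factor $|x|^2$ inserted, and this bound is continuous in $A$ and has constant mean. By generalized dominated convergence, $T$ is continuous on $A\succeq0$.

Observing $y_A$ and $y_B$ with independent noises is equivalent to observing $y_{A+B}$, because $A^{1/2}y_A+B^{1/2}y_B$ is a sufficient statistic. The I-MMSE relation thus gives the derivative of $i$ in each direction $B\succeq0$. These directions span the symmetric matrices, so
\begin{equation}
\nabla i(A)=\tfrac12(\Sigma-T(A)) \label{grad}
\end{equation}
for $A\succ0$. Since $T$ is continuous, and so is $i$ by Lemma~\ref{stable}, formula \eqref{grad} gives the derivative along every segment in the closed cone.

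Take $s_\mu=\sqrt h\,x_\mu+z'_\mu$ in \eqref{limit}, and add $i(h\Id)$ to both sides. Then
\begin{gather*}
\frac1NI(X;Y,\bs)\to g(\lambda,h)=\min_{Q\succeq0}G(\lambda,h,Q),\\
G(\lambda,h,Q)=i(\lambda Q+h\Id)+\frac\lambda4|\Sigma-Q|^2.
\end{gather*}
The function $G$ is continuous, and the minimum can be restricted to $|Q|\le2|\Sigma|$. At $h=0$ the set of minimizers is $\cal Q$, by \eqref{phi-i}. So $\cal Q$ is nonempty and compact, and (a) holds.

Let $h=0$ and $Q\in\cal Q$. The segment from $Q$ to $T(\lambda Q)$ lies in the cone. By \eqref{grad}, the initial derivative of $G$ along it is $-\frac\lambda2|T(\lambda Q)-Q|^2$. Minimality forces $Q=T(\lambda Q)$, so $Q$ is a fixed point. At such a point,
\[
\partial_\lambda G=\tfrac14\big(|\Sigma|^2-|Q|^2\big),\qquad\partial_hG=\tfrac12\Tr(\Sigma-Q).
\]

For (b), vary $\lambda$ off the diagonal while keeping the diagonal noise at its given value. The limit is still $g(\lambda,0)$, by Section~\ref{sec:trunc}. The function $\frac1NI(X;Y)$ is concave in $\lambda$, with derivative $\frac{N-1}{4N}{\rm MMSE}_N$ at the given value. Its concave limit is differentiable outside a countable set. By the envelope theorem, it is differentiable exactly when $|Q|$ is constant on $\cal Q$. Convergence of derivatives proves (b).

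For (c), the function $\frac1NI(X;Y,\bs)$ is concave in $h$, with derivative $\frac12{\rm MSE}_N(h)$. For $h>0$, the limit points of this derivative lie between the one-sided derivatives of $g(\lambda,\cdot)$. As $h\downarrow0$, both tend to the right derivative at $0$. By the envelope theorem, this is $\frac12\min_{Q\in\cal Q}\Tr(\Sigma-Q)$. The proof of Theorem~\ref{main} is complete.

\subsection{The Gauss-Bernoulli prior at large rank}

Let $P_0=(1-\rho)\delta_0+\rho\,{\cal N}(0,\Id)$, so that $\Sigma=\rho\Id$. The following picture was derived in \cite{LKZ} for order parameters proportional to $\Id$. Part (a) makes no such assumption.

\begin{theorem}\label{large}
Fix $0<\rho\le1$ and $\Delta>0$, and let $q_\infty=\max(\rho-\Delta,0)$.

(a) As $r\to\infty$, $\max_{Q\in\cal Q}|Q-q_\infty\Id|^2/r\to0$. Hence the error in Theorem~\ref{main}(c), divided by $r$, tends to $\min(\rho,\Delta)$.

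(b) If $\Delta<\rho$, then for large $r$ there is a fixed point $q_r\Id$ with $\phi(q_r\Id)>\phi(0)$ and $q_r\to\rho-\Delta$. In its effective channel, whether $x=0$ can be decided with error probability at most $e^{-cr}$, where $c=c(\rho,\Delta)>0$.

(c) Start \eqref{SE} from $\epsilon\Id$ with $\epsilon>0$. If $\Delta>\rho^2$ and $\epsilon$ is small enough, depending on $r,\rho,\Delta$, it converges to $0$. If $\Delta<\rho^2$, it converges to some $q'_r\Id$, and $q'_r\to\rho-\Delta$ as $r\to\infty$.
\end{theorem}

\begin{IEEEproof}
The support carries at most one bit per column, whatever the rank. Indeed, with $b=\mathbf 1_{x\ne0}$, the chain rule gives $i(A)=I(b;y_A)+\frac\rho2\log\det(\Id+A)$. So if $Q$ has eigenvalues $\gamma_1,\dots,\gamma_r$, then by \eqref{phi-i}
\begin{equation}
0\le\sum_{k=1}^ru(\gamma_k)-\phi(Q)=I(b;y_{\lambda Q})\le\log2, \label{bit}
\end{equation}
where
\begin{align*}
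u(q)&=\frac\rho2\big[\lambda q-\log(1+\lambda q)\big]-\frac\lambda4q^2,\\
u'(q)&=\frac{q\,(\rho-\Delta-q)}{2\Delta(\Delta+q)}.
\end{align*}
The sum in \eqref{bit} is the Bethe log-likelihood of the problem with known support. The function $u$ increases strictly up to $q_\infty$ and decreases strictly afterwards.

(a) For $Q\in\cal Q$, comparison with $q_\infty\Id$ gives $\sum_k[u(q_\infty)-u(\gamma_k)]\le\log2$. So for each $\delta>0$, the number of $k$ with $|\gamma_k-q_\infty|>\delta$ is bounded independently of $r$. All $\gamma_k$ lie in $[0,\rho]$, since $Q=T(\lambda Q)\preceq\Sigma$. This proves (a).

(b) Rotation invariance gives $T(a\Id)=t_r(a)\Id$ for a scalar function $t_r$. Let $q_r$ maximize $\phi(q\Id)$ over $q\ge0$. By \eqref{bit}, $q_r\to q_\infty>0$, and $\phi(q_r\Id)\ge r\,u(q_\infty)-\log2>0=\phi(0)$ for large $r$. The maximum is then interior, so \eqref{grad} gives $q_r=t_r(\lambda q_r)$.

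Put $a=\lambda q_r$. Given $b=0$ or $b=1$, the effective observation has law ${\cal N}(0,\Id)$ or ${\cal N}(0,(1+a)\Id)$. Call the densities $p_0$ and $p_1$. The Bayes error is
\[
\int\min\{(1-\rho)p_0,\rho p_1\}\le\int\sqrt{p_0p_1}=\Big(\frac{2\sqrt{1+a}}{2+a}\Big)^{r/2}.
\]
This is exponentially small, since $a\to\lambda q_\infty>0$.

(c) For $y=y_{a\Id}$ we have $\E[x|y]=\mathbb P(b=1|y)\sqrt a\,y/(1+a)$. Dominated convergence gives $t_r(a)/a\to\rho^2$ as $a\downarrow0$. So $0$ is attracting for the map $q\mapsto t_r(\lambda q)$ when $\Delta>\rho^2$.

Now let $\Delta<\rho^2$. Comparison with the best linear estimator gives $t_r(\lambda q)\ge\rho^2q/(\Delta+\rho q)$. This exceeds $q$ for $0<q<q_-$, where $q_-=(\rho^2-\Delta)/\rho$. As $t_r$ is continuous, nondecreasing and at most $\rho$, the iterates converge monotonically to a fixed point $q'_r\in[q_-,\rho]$.

The concave functions $i(a\Id)/r$ converge to $\frac\rho2\log(1+a)$. Their derivatives therefore converge uniformly on compact subsets of $(0,\infty)$. By \eqref{grad}, $t_r(\lambda q)\to\rho q/(\Delta+q)$ uniformly on $[q_-,\rho]$. The only positive fixed point of this limit is $\rho-\Delta$, so $q'_r\to\rho-\Delta$.
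\end{IEEEproof}

\section{Conclusions}

For bounded priors of fixed rank, Proposition~\ref{moments} shows that the replica symmetric expression gives the exponential growth rate of $\E L^n$ for every real $n\in(1,2]$. The error is small enough to let $n$ tend to $1$, which yields the replica formula with the rate \eqref{rate}. Truncation extends the formula, without a rate, to all priors with finite second moment.

For the Gauss-Bernoulli prior with $\rho^2<\Delta<\rho$ and large rank, the optimal fixed points are informative, while state evolution started near zero returns to zero. Whether every polynomial algorithm fails in this region, as conjectured in \cite{LKZ}, is a question that our method does not answer.

\end{document}
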